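# On the Optimal Periods of Instationary Gas Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Groß, Pfetsch, and Skutella, a gas network is operated in $k$ stages of equal length, each of which is a stationary flow. We ask which numbers $k$ achieve the best $s$-$t$-throughput per stage. We determine all sets that occur as the set of these optimal periods, and show that the shortest optimal period can be doubly exponential. Whether an optimal period exists is decidable but EXPTIME-hard. Moreover, the maximum $k$-stage gas $s$-$t$-flow problem is $\exists\mathbb R$-complete for every fixed $k\ge3$, and NEXPTIME-hard if $k$ is given in binary.

*Keywords:* gas transport network, instationary gas flow, periodic operation, averaging set, complexity

## 1. Introduction

This paper asks how long the best operating cycle of a gas network is. Groß, Pfetsch, and Skutella [8] model time-varying operation by a sequence of $k$ stationary flows. For one source and one sink, they show that two stages are never better than one, whereas three stages can be. They also prove strong NP-hardness for two stages and many terminals. To our knowledge, it has not been asked which $k$ is best, and the complexity of the single-source, single-sink problem has remained open for all $k\ge3$.

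We show that Weymouth's square root law lets one flow conservation constraint encode exponentially many linear equations. As a result, some basic questions about the model provably have no polynomial-time algorithm. We recall the model in Sect. 2, describe the possible optimal periods in Sect. 3, give the underlying construction in Sects. 4 and 5, and prove the complexity results in Sect. 6.

## 2. Multi-Stage Gas Flows

A *network* is a connected directed graph with node set $V$, resistances $\beta_{uv}>0$, a source $s$, a sink $t$, and a potential interval of positive length. In algorithmic statements, all data are rational and encoded in binary. Let
$$f(\sigma)=\operatorname{sgn}(\sigma)\sqrt{|\sigma|}.$$
Potentials $\pi\in\mathbb R^V$ induce the *stationary gas flow* with value $f(\pi_u-\pi_v)/\sqrt{\beta_{uv}}$ on arc $(u,v)$. It is *feasible* if all potentials lie in the interval. Neither the orientation of the arcs nor the position of the interval matters.

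Following [8], a *feasible $k$-stage gas $s$-$t$-flow of value $q$* consists of $k$ feasible stationary flows whose vectors of node balances add up to $q\chi$. Here $\chi_s=1$, $\chi_t=-1$, and $\chi_v=0$ otherwise. Let $q_k$ be the maximum value of such a flow, divided by $k$, and put
$$q^*=\sup_k q_k,\qquad P=\{k\in\mathbb Z_{>0}: q_k=q^*\}.$$
We call $q^*$ the *capacity* and the elements of $P$ the *optimal periods*.

**Theorem 1** ([8, Sect. 4]). *Every network satisfies $q_2=q_1$.*

Let $X\subset\mathbb R^V$ be the compact set of balance vectors of feasible stationary flows.

**Lemma 2.** *We have $q^*=\max\{q: q\chi\in\operatorname{conv}X\}$. For a fixed network, $q^*-q_k=O(1/k)$.*

*Proof.* Let $q$ be this maximum. Clearly $q_k\le q$ for all $k$. Every vector $b$ with sum zero is the balance vector of a stationary flow [6]. This flow is acyclic, so its potentials differ by at most $\|b\|_1^2\sum\beta_{uv}$. Hence $X$ contains all sufficiently small vectors with sum zero.

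Write $q\chi$ as a convex combination $\sum_j\lambda_jb^j$ with $b^j\in X$, and use $b^j$ in $\lfloor N\lambda_j\rfloor$ stages. The remainder $Nq\chi-\sum_j\lfloor N\lambda_j\rfloor b^j$ is bounded independently of $N$, so it is a sum of $O(1)$ vectors from $X$. Thus $N+O(1)$ stages achieve the value $Nq$. ∎

An optimal period therefore exists if and only if the boundary point $q^*\chi$ of $\operatorname{conv}X$ is an *unweighted* average of finitely many points of $X$. Such averaging sets were introduced by Seymour and Zaslavsky [11]. For interior points they always exist. We use the following case of a theorem of Kane.

**Theorem 3** ([9, Theorem 4]). *Let $C\subset\mathbb R^n$ be compact and path-connected, and let $z$ be in the relative interior of $\operatorname{conv}C$. For every sufficiently large $N$, the point $z$ is the average of $N$ points of $C$, with repetitions allowed.*

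Kane also notes that, on the boundary, an irrational weight can rule out averaging sets [9, Proposition 8]. Our construction builds on this kind of obstruction.

From now on, the potentials of node $v$ in the $k$ stages form a vector $\pi_v\in\mathbb R^k$. Functions are applied entrywise, numbers are identified with constant vectors, and $\langle\cdot\rangle$ denotes the mean of the entries. The *mean flow* on $(u,v)$ is thus $\langle f(\pi_u-\pi_v)\rangle/\sqrt{\beta_{uv}}$. A *unit arc* is an arc of resistance $1$.

## 3. Optimal Periods

Optimal flows can be concatenated, so $P$ is closed under addition. Our first result says that Theorem 1 is the only other restriction.

**Theorem 4.** *A set $S\subseteq\mathbb Z_{>0}$ is the set of optimal periods of some network if and only if either $S=\mathbb Z_{>0}$, or $S$ is a possibly empty subset of $\{3,4,\dots\}$ that is closed under addition.*

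We derive this from a more general statement. A *reaction system* is a Boolean circuit whose input consists of $2r$ numbers of $\ell$ bits each. We refer to the numbers $0,\dots,2^\ell-1$ as *species*. An accepted input $(a_1,\dots,a_r;c_1,\dots,c_r)$ is a *reaction*, which *consumes* $a_1,\dots,a_r$ and *produces* $c_1,\dots,c_r$. A nonempty list of reactions, with repetitions allowed, is *balanced* if every species is consumed as often as it is produced.

**Theorem 5.** *Given a reaction system, one can compute in polynomial time a network and an integer $U$ such that $q^*=U$ and*
$$P=\{k\ge3:\text{ there is a balanced list of }k\text{ reactions}\}.$$

The proof occupies Sects. 4 and 5.

*Proof of Theorem 4.* If $P$ contains $1$ or $2$, then it contains $1$ by Theorem 1, and so $P=\mathbb Z_{>0}$. This proves necessity.

A single arc realizes $\mathbb Z_{>0}$. Theorem 5 for a system without reactions realizes $\emptyset$. Any other admissible $S$ is finitely generated, namely by its least elements in the residue classes modulo $\min S$. Take disjoint directed cycles whose lengths are these generators. Let their nodes be species and their arcs $(a;c)$ be the reactions. A list is balanced exactly if it is a sum of whole cycles, so Theorem 5 yields $P=S$. ∎

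**Corollary 6.** *For every $\ell\ge1$ there is a network of encoding length polynomial in $\ell$ whose optimal periods are exactly the positive multiples of $2^{2^\ell}-1$.*

*Proof.* Let $N=2^\ell$. Take the reactions $(a,a;a+1,0)$ for $0\le a<N-1$, together with $(N-1,N-1;0,0)$. Suppose a list contains the reaction consuming $a$ exactly $n_a$ times. Species $a+1$ is balanced if and only if $n_a=2n_{a+1}$. Species $0$ is then balanced too, since total consumption equals total production. The balanced lists thus have the lengths $(2^N-1)\,n_{N-1}$ with $n_{N-1}\ge1$. ∎

## 4. From Equations to Networks

We first show that optimality in a network can enforce arbitrary linear equations between certain mean flows. Consider an undirected graph $H$ with node set $W$ and potentials $\pi_w\in\mathbb R^k$. The *readings* are the constant $1$ and the numbers
$$R(w,p)=\langle f(\pi_w-p)\rangle,\qquad D(w)=\sum_{v\text{ adjacent to }w}\langle f(\pi_w-\pi_v)\rangle,$$
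for nodes $w\in W$ and *levels* $p\in\mathbb Q$.

A *specification* consists of $H$ and finitely many equations. Each equation states that a sum of terms of the form $\pm\sqrt\rho\cdot(\text{reading})$, with $\rho\in\mathbb Q_{>0}$, is zero. A reading may occur in several terms. Real potentials satisfying all equations form a *$k$-stage solution*. If each equation holds up to an additive error $\varepsilon$, they form an *$\varepsilon$-solution*.

**Proposition 7.** *Given a specification and an integer $B\ge1$ such that all its levels lie in $[-B,B]$, one can compute in polynomial time a network and an integer $U\ge q^*$ with the following properties.*

*(a) If $q_k=U$, then $k\ge3$ and the specification has a $k$-stage solution.*

*(b) If $k\ge3$ and there is a $k$-stage solution with entries in $[-B,B]$, then $q_k=U$.*

*(c) If for every $\varepsilon>0$ there is an $\varepsilon$-solution with entries in $[-B,B]$ and any number of stages, then $q^*=U$.*

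The proof uses two gadgets. Both depend on an integer $K\ge B$ that is chosen later. The potential interval is $[-M,M]$ with $M=2000K$.

### 4.1. Links

A *link* from $u$ to $v$ is a path $u,g,g',v$ of three unit arcs, where $g$ and $g'$ have no other arcs. It was discovered in [8, Sect. 5.1] that, with three stages, this path can pump gas between two nodes of equal potential. We show that the pump can be tuned to any prescribed rate, whatever happens at its ends.

**Lemma 8.** *Let $k\ge3$, $\pi_u,\pi_v\in[-K,K]^k$, and $|\varphi|\le\sqrt K$. There are $\pi_g,\pi_{g'}\in[-M,M]^k$ such that all three arcs of the link have mean flow $\varphi$.*

*Proof.* Let $e,e'\in\mathbb R^k$ consist of $\lfloor k/3\rfloor$ copies of $(-1,-1,2)$ and $(-2,1,1)$, respectively, padded with zeros. Since $\lfloor k/3\rfloor/k\ge1/5$,
$$\langle f(-e)\rangle=\langle f(e-e')\rangle=\langle f(e')\rangle=(2-\sqrt2)\frac{\lfloor k/3\rfloor}{k}>\frac19 .$$
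Let $L=484K$. For $\lambda\in[-L,L]$, put $\pi_g=\lambda e+\tau$ and $\pi_{g'}=\lambda e'+\tau'$, where the numbers $\tau,\tau'$ are determined by
$$\langle f(\pi_u-\pi_g)\rangle=\varphi=\langle f(\pi_{g'}-\pi_v)\rangle .$$
As $f$ is an increasing homeomorphism of $\mathbb R$, these numbers exist, are unique, and depend continuously on $\lambda$. Moreover $|\tau|,|\tau'|\le2L+2K$. Otherwise, the flows on the respective arc would all have the same sign and exceed $\sqrt K$ in absolute value. All entries of $\pi_g$ and $\pi_{g'}$ are therefore at most $4L+2K\le M$ in absolute value.

Consider $\lambda=L$. From $|f(\sigma)-f(\sigma')|\le\sqrt{2|\sigma-\sigma'|}$ we get
$$\langle f(\pi_u-Le)\rangle>\tfrac19\sqrt L-\sqrt{2K}>\sqrt K\ge\varphi ,$$
so $\tau>0$. In the same way, $\tau'<0$. The mean flow on $(g,g')$ thus exceeds $\frac19\sqrt L>\varphi$. By symmetry, it is less than $\varphi$ for $\lambda=-L$. The intermediate value theorem completes the proof. ∎

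### 4.2. Anchors

The second gadget adapts the fixed-potential nodes of [8, Sect. 6.1] to a single source and sink. An *anchor of level $p\in[-B,B]$* is a node $u$ that comes with

- a twin node $\bar u$ and a link from $\bar u$ to $u$,
- arcs $(s,u)$ and $(\bar u,t)$ of resistance $1/(M-p)$,
- arcs $(u,t)$ and $(s,\bar u)$ of resistance $1/(M+p)$.

The twin has no further arcs. Further arcs at $u$ are called *external*. All arcs at $s$ and $t$ will belong to anchors. Let $U$ be $2M$ times the number of anchors.

**Lemma 9.** *We have $q_k\le U$ for all $k$. In a feasible $k$-stage gas $s$-$t$-flow of value $kU$, every anchor $u$ of level $p$ satisfies $\pi_u=p$ and $\pi_{\bar u}=-p$. The link from $\bar u$ to $u$ has mean flow $2p$, and the external arcs have net mean flow zero.*

*Proof.* In each stage, the flows on $(s,u)$ and $(u,t)$ add up to at most
$$\sqrt{M-p}\,\sqrt{M-\pi_u}+\sqrt{M+p}\,\sqrt{M+\pi_u}\le2M,$$
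by the Cauchy–Schwarz inequality. Their sum equals $2M$ only if $\pi_s=M$, $\pi_t=-M$, and $\pi_u=p$. In that case the two flows are $M-p$ and $M+p$. The same holds for $\bar u$ with $-p$ in place of $p$.

Summing over all anchors, twins, and stages gives twice the value of the $s$-$t$-flow. Hence the value is at most $kU$, and equality forces equality in every estimate. The remaining claims follow from conservation of the mean flow at $\bar u$, along the link, and at $u$. ∎

### 4.3. Assembling the network

*Proof of Proposition 7.* Put $D'(w)=-D(w)-\sum_pR(w,p)$, where the sum ranges over the readings $R(w,p)$ that occur in the specification. Call these readings, the constant $1$, and all $D'(w)$ the *quantities*. Rewrite the equations in terms of quantities. Let the integer $n$ be an upper bound on $|W|$, the number of quantities, the total number of terms, and all $\rho$. Set $K=(6n^2B)^2$.

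Start with $s$, $t$, a *hub* node, and the graph $H$, whose edges become unit arcs. A *register* is a new node $y$ with a link to the hub. Its *content* is $\langle f(\pi_y)\rangle$, which is the mean flow on a unit arc from $y$ to a node of potential $0$.

For each quantity $Q$, add an anchor $m_Q$ of level $0$, a register $y_Q$, and a unit arc $(y_Q,m_Q)$. Then feed $m_Q$ as follows.

- For $Q=1$, add an anchor of level $1$ with a link to the hub and a unit arc to $m_Q$.
- For $Q=R(w,p)$, add an anchor of level $p$ with a unit arc from $w$ and a link to $m_Q$.
- For $Q=D'(w)$, add a link from $w$ to $m_Q$.

To *negate* a register $y$ means to add a register $y'$ and an anchor of level $0$ with unit arcs from $y$ and $y'$. For each equation, add an anchor of level $0$. For each of its terms $\pm\sqrt\rho\,Q$, create a new register by negating $y_Q$ once if the sign is $+$, and twice in succession if it is $-$. Join this register to the anchor of the equation by an arc of resistance $1/\rho$. This completes the network, and $q^*\le U$ by Lemma 9.

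(a) Consider a flow of value $kU$ and apply Lemma 9. By flow conservation, the feed of $m_Q$ has mean flow $Q$. Hence $y_Q$ has content $-Q$. Each negation reverses the sign of the content, so conservation at the anchor of an equation states precisely that equation. The potentials on $W$ therefore form a solution.

At the anchor of level $1$, a link carries positive mean flow from potential $-1$ to potential $1$. This is impossible for $k=1$. Thus $q_2=q_1<U$ by Theorem 1.

(b), (c) Take an $\varepsilon$-solution with $\varepsilon\ge0$, entries in $[-B,B]$, and $k\ge3$ stages. In (c), we ensure $k\ge3$ by repeating all stages. Keep these potentials on $W$. Set $\pi_s=M$ and $\pi_t=-M$, give anchors and twins the potentials of Lemma 9, and give the hub potential $0$. A register whose content is meant to be $\xi=\pm Q$ gets the constant potential $\xi|\xi|$.

Next we prescribe the mean flows on the links. The link from the twin of an anchor of level $p$ gets $2p$. A link feeding $m_Q$ gets $Q$. Each link at the hub gets the amount that balances its other end.

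We have $|Q|\le2n\sqrt{2B}\le3nB$. At each register, the values $1/\sqrt\beta$ of the arcs to anchors add up to at most $2n$. Hence all prescribed flows are at most $6n^2B=\sqrt K$ in absolute value, and all ends of links have potentials in $[-K,K]$. Lemma 8 realizes these flows.

Now $s$ sends and $t$ receives mean flow $U$. All other nodes are balanced, except that the error may be up to $\varepsilon$ at the anchor of each equation, and consequently up to $n\varepsilon$ at the hub. For $\varepsilon=0$ this proves (b). Letting $\varepsilon\to0$ shows that $U\chi$ lies in the closed set $\operatorname{conv}X$, so (c) follows from Lemma 2. ∎

## 5. From Reactions to Equations

We now build a specification in which every stage represents one reaction.

### 5.1. Binary nodes

The binary gadget of [8, Sect. 6.2] is designed for two stages. We need one that allows an independent choice in each of arbitrarily many stages.

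**Lemma 10.** *The equation*
$$2R(w,-4)-2R(w,4)-R(w,-\tfrac14)+R(w,\tfrac14)=\tfrac12\bigl(3\sqrt5+5\sqrt3\bigr)\tag{1}$$
*holds if and only if $\pi_w\in\{-1,1\}^k$.*

*Proof.* Let $g_p(\sigma)=f(\sigma+p)-f(\sigma-p)$ and $G=2g_4-g_{1/4}$. Equation (1) reads $\langle G(\pi_w)\rangle=G(1)$. As $G$ is even, it suffices to show that $1$ is its unique maximizer on $[0,\infty)$. For positive $\sigma\ne p$,
$$-g_p'(\sigma)=\tfrac12\bigl(|\sigma-p|^{-1/2}-(\sigma+p)^{-1/2}\bigr)=\tfrac14\int_{|\sigma-p|}^{\sigma+p}\tau^{-3/2}\,d\tau .$$

For $\sigma<\frac14$, both intervals of integration have length $2\sigma$. The integrand exceeds $2$ for $p=\frac14$ and is below $1$ for $p=4$. Hence $G'(\sigma)>0$.

For $\sigma>4$, the interval for $p=4$ contains the one for $p=\frac14$. Hence $G'(\sigma)<0$.

On $[\frac14,4]$, the function $g_4$ is strictly concave and $g_{1/4}$ is convex, so $G$ is strictly concave. Finally, $2g_4'(1)=5^{-1/2}-3^{-1/2}=g_{1/4}'(1)$, that is, $G'(1)=0$. ∎

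A node $w$ subject to (1) is called a *bit*. We write $\pi_w=2z-1$ with $z\in\{0,1\}^k$ and also refer to the bit as $z$. Note that $\langle z\rangle=\frac12(1+R(w,0))$.

### 5.2. Copies

The following is a form of the concavity observation in [8, Sect. 4], with the case of equality added.

**Observation 11.** *If $\sigma+\sigma'>0$, then $f(\sigma)+f(\sigma')\le\sqrt2\,f(\sigma+\sigma')$, with equality exactly for $\sigma=\sigma'$.*

*Proof.* For $\sigma,\sigma'\ge0$, this is strict concavity of the square root. If, say, $\sigma<0$, then the left-hand side is $\sqrt{\sigma'}-\sqrt{|\sigma|}\le\sqrt{\sigma+\sigma'}$. ∎

A *copy* of a bit $w$ with *offset* $o>0$ is a new node $v$ adjacent to $w$ in $H$. Put $p_v=2o+1>1$. Observation 11, applied to $p_v-\pi_v$ and $\pi_v-\pi_w$, gives
$$\langle f(\pi_w-\pi_v)\rangle\ge\sqrt2\,R(w,p_v)-R(v,p_v),\tag{2}$$
with equality if and only if $\pi_v=z+o$ in every stage. A bit will have no neighbors except its copies. For each bit $w$ we impose
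$$D(w)=\sum_{v\text{ copy of }w}\bigl(\sqrt2\,R(w,p_v)-R(v,p_v)\bigr).\tag{3}$$
This holds if and only if all inequalities (2) are tight, that is, $\pi_v=z+o$ for every copy.

Call a function of the potentials *expressible* if it agrees with a fixed linear combination of readings whenever all equations (1) and (3) hold. Linear equations between expressible functions may be added to the specification. All coefficients needed below lie in $\mathbb Q(\sqrt2)$.

Deleting the bits from $H$ will leave a forest. *Then the mean flow on every edge of $H$ is expressible.* For an edge from a bit to its copy, this is equality in (2). For an edge $uv$ of the forest, let $T$ be the component of $u$ in the forest without this edge. The mean flow from $u$ to $v$ equals $\sum_{x\in T}D(x)$ plus the mean flows from the bits to their copies in $T$.

### 5.3. One equation for all species

**Lemma 12.** *The numbers $\sqrt{4^\ell+a}$, for $a=0,\dots,2^\ell-1$, are linearly independent over $\mathbb Q$.*

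*Proof.* Square roots of distinct squarefree positive integers are linearly independent over $\mathbb Q$ [3]. So it suffices to show that the radicands have distinct squarefree parts. Suppose that $4^\ell+a=dx^2$ and $4^\ell+a'=dy^2$ with positive integers $d$ and $x<y$. Then $a'-a\ge d(2x+1)>2\sqrt{dx^2}\ge2^{\ell+1}$, a contradiction. ∎

*Proof of Theorem 5.* First increase $\ell$ by two and choose three new species $a^-<a^0<a^+$. Add two *dummy reactions*, which consume $r$ copies of $a^0$ and produce $r$ copies of $a^-$ and of $a^+$, respectively. As $a^0$ is never produced, the balanced lists are unchanged.

*Enforcing the circuit.* We may assume that the circuit consists of NAND gates. Introduce a $0/1$-variable for each input and each gate. A gate with inputs $z,z'$ and output $z''$ is correct if and only if $z+z'+2z''=2+z'''$ for some value of a further $0/1$-variable $z'''$. We also require that the output is $1$ and that an extra variable $z_0$ is $0$. Let $\Phi$ be the sum of the squared residuals of these linear equations.

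Represent each variable by a bit. For each pair $z,z'$ of distinct bits, join a new copy of $z$ with offset $2$ to a new copy of $z'$ with offset $1$. The flow on this edge is
$$f(1+z-z')=1+(\sqrt2-1)z-z'+(2-\sqrt2)zz' .$$
Hence $\langle zz'\rangle$ is expressible, and so is $\langle\Phi\rangle$. We impose $\langle\Phi\rangle=0$. Since $\Phi\ge0$, this says that in every stage $z_0=0$ and the bits describe an accepting computation of the circuit.

*Turning bits into numbers.* We treat each of the $2r$ input numbers separately. Let $a=\sum_{j=1}^\ell2^{j-1}z_j$ be one of them. Let $v_0$ be a new copy of $z_0$ with offset $1$. For $j=1,\dots,\ell$, add a node $v_j$, two new copies $u_j,u_j'$ of $z_j$ with offset $j+2$, and the edges $u_jv_j$, $v_jv_{j-1}$, and $u'_jv_{j-1}$. These edges form a tree, so $H$ without its bits is indeed a forest. We impose
$$\langle f(\pi_{u_j}-\pi_{v_j})\rangle+\langle f(\pi_{v_j}-\pi_{v_{j-1}})\rangle=\sqrt2\,\langle f(\pi_{u'_j}-\pi_{v_{j-1}})\rangle\tag{4}$$
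for $j=1,\dots,\ell$. We claim that these equations are equivalent to
$$\pi_{v_j}=j+1+2^{-j}\sum_{i=1}^j2^{i-1}z_i\qquad(j=0,\dots,\ell).$$
The formula holds for $j=0$. If it holds for $j-1$, then $\pi_{v_{j-1}}<j+1<\pi_{u_j}=\pi_{u_j'}$ in every stage. By Observation 11, equation (4) is then equivalent to $\pi_{v_j}=\frac12(\pi_{u_j}+\pi_{v_{j-1}})$, which is the formula for $j$. In particular,
$$R(v_\ell,\ \ell+1-2^\ell)=2^{-\ell/2}\bigl\langle\sqrt{4^\ell+a}\,\bigr\rangle .$$

*Balancing.* Using these $2r$ readings, we impose one last equation,
$$\sum_{i=1}^r\Bigl(\bigl\langle\sqrt{4^\ell+a_i}\,\bigr\rangle-\bigl\langle\sqrt{4^\ell+c_i}\,\bigr\rangle\Bigr)=0 .\tag{5}$$
After multiplication by $k$, the left-hand side is $\sum_a\nu_a\sqrt{4^\ell+a}$, where the integer $\nu_a$ is the net consumption of species $a$ over all stages. By Lemma 12, equation (5) holds if and only if the list of the $k$ reactions is balanced.

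*Conclusion.* The specification has polynomial size, and every $k$-stage solution yields a balanced list of length $k$. Conversely, every list of reactions yields potentials satisfying all equations except possibly (5). These potentials and all levels lie in $[-B,B]$ for $B=2^\ell+2\ell+5$.

Now apply Proposition 7. The two dummy reactions contribute to (5) with opposite signs. Mixing them in suitable rational proportions gives $\varepsilon$-solutions for every $\varepsilon>0$. Thus $q^*=U$ by (c), and (a) and (b) give the stated description of $P$. ∎

## 6. Complexity Results

**Theorem 13.** *Deciding whether a given network has an optimal period is EXPTIME-hard, even if its capacity is an integer given with the input. In particular, the problem has no polynomial-time algorithm. It is, however, decidable.*

**Theorem 14.** *Consider the problem of deciding whether a network has a feasible $k$-stage gas $s$-$t$-flow whose value is at least a given integer.*

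*(a) If $k$ is part of the input and encoded in binary, the problem is NEXPTIME-hard.*

*(b) For every fixed $k\ge3$, it is $\exists\mathbb R$-complete and strongly NP-hard.*

Here $\exists\mathbb R\supseteq\mathrm{NP}$ is the class of problems that reduce in polynomial time to the existential theory of the reals.

### 6.1. Reduction from alternating machines

*Proof of the hardness in Theorem 13.* Every language in EXPTIME is accepted by an alternating Turing machine in polynomial space [5]. We may assume that every non-halting configuration has two successors. We may also assume that configurations contain a step counter, so the successor relation is acyclic.

For a given input, the species are the configurations, and $a_0$ is the initial one. A configuration $a$, with successors $a',a''$ if it is non-halting, gives rise to the following reactions:

- $(a,a;a',a'')$ if $a$ is universal;
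- $(a,a;a',a')$ and $(a,a;a'',a'')$ if $a$ is existential;
- $(a,a;a_0,a_0)$ if $a$ is halting and accepting.

Suppose there is a balanced list. Every configuration occurring in it is consumed by one of its reactions. By backward induction on the counter, the machine accepts from each of these configurations. One with the largest counter must be halting, and its reaction produces $a_0$. So $a_0$ occurs, and the input is accepted.

Conversely, take an accepting computation tree of depth $h$. Give the root weight $2^h$. An existential node passes its weight to its chosen child, and a universal node passes half of its weight to each child. Use the reaction of each tree node as often as its weight indicates. The leaves have total weight $2^h$, so the list is balanced. Repeating it makes its length at least three.

Theorem 5 now gives EXPTIME-hardness. The time hierarchy theorem rules out a polynomial-time algorithm. ∎

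### 6.2. A decision procedure

*Proof of the decidability in Theorem 13.* We use quantifier elimination and the computation of connected components of semialgebraic sets [2]. All sets are defined over the real algebraic numbers. By Lemma 2 and Carathéodory's theorem, we can compute $b=q^*\chi$. Call a finite list of points of $X$ *good* if its average is $b$. We maintain a compact semialgebraic set $Y\subseteq X$ containing all good lists, starting with $Y=X$.

In each round, compute the components $C_1,\dots,C_N$ of $Y$, which are compact and path-connected. Compute algebraic points $c_j\in C_j$ and the linear span $L$ of all the sets $C_j-c_j$. For $\lambda\in\mathbb Q^N$, consider the conditions
$$\sum_j\lambda_j=1,\qquad b-\sum_j\lambda_jc_j\in L .\tag{6}$$
Expanding them in a $\mathbb Q$-basis of a number field gives an equivalent system of rational linear equations. Let $\Lambda$ be the set of real solutions of that system. Its rational points are dense in it.

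Lift each $y\in C_j$ to $(y,e_j)$, where $e_j$ is the $j$th unit vector of $\mathbb R^N$. Let $Z$ be the convex hull of all lifted points, and let $Z_0=Z\cap(\{b\}\times\Lambda)$. The proportions of a good list lying in the sets $C_j$ satisfy (6). Hence the average of its lifted points lies in $Z_0$. If $Z_0=\emptyset$, we answer no. Otherwise we compute the smallest face of $Z$ containing $Z_0$, namely
$$F=\{z\in Z:\ z_0+\varepsilon(z_0-z)\in Z\text{ for some }z_0\in Z_0,\ \varepsilon>0\}.$$
It contains the lifted points of every good list.

If $F\ne Z$, we keep only those points of $Y$ whose lifts lie in $F$ and start a new round. Since $F=Z\cap\operatorname{aff}F$, each $C_j$ is intersected with an affine subspace. So it either stays unchanged or is replaced by finitely many components, possibly none, whose affine hulls have smaller dimension. At least one $C_j$ changes. The numbers of components, listed by decreasing affine dimension, thus decrease lexicographically, and the procedure terminates.

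If $F=Z$, we answer yes. To justify this, note that $Z_0$ then contains a point $(b,\lambda)$ in the relative interior of $Z$. By the formula for the relative interior of the convex hull of finitely many convex sets [10, Theorem 6.9], all $\lambda_j$ are positive and $b=\sum_j\lambda_jz_j$, with $z_j$ in the relative interior of $\operatorname{conv}C_j$.

Choose a rational $\lambda'\in\Lambda$ close to $\lambda$. The vector $b-\sum_j\lambda'_jz_j$ is small and lies in $L$. Moving each $z_j$ slightly within $\operatorname{aff}C_j$ therefore yields relative interior points $z_j'$ with $b=\sum_j\lambda'_jz'_j$. For a large $k$ with $k\lambda'$ integral, Theorem 3 writes each $z_j'$ as the average of $k\lambda'_j$ points of $C_j$. Together these points form a good list. ∎

### 6.3. Reduction from tiling

*Proof of Theorem 14(a).* There is a finite set of tiles, with horizontal and vertical compatibility relations, for which the following problem is NEXPTIME-hard [4, 12]. Given $n$ tiles, does the $2^{n+1}\times2^{n+1}$ torus have a tiling whose first row starts with them?

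For a cell $x$, let $x^{\rightarrow}$ and $x^{\uparrow}$ be its right and upper neighbors. Let $x^+$ be its successor in the cyclic row-by-row order of all cells. The species are the cells and the triples $(\mathrm{hor},x,\tau)$ and $(\mathrm{ver},x,\tau)$, where $\tau$ is a tile. Suppose that the initial condition permits $\tau$ at $x$, that $\tau'$ fits to the right of $\tau$, and that $\tau''$ fits above $\tau$. Then we include the reaction
$$\bigl(x,\ (\mathrm{hor},x,\tau),\ (\mathrm{ver},x,\tau)\ ;\ x^+,\ (\mathrm{hor},x^{\rightarrow},\tau'),\ (\mathrm{ver},x^{\uparrow},\tau'')\bigr).$$

Let $k=4^{n+1}$. A list of $k$ reactions balances the cells if and only if it contains exactly one reaction for each cell. It then balances the triples if and only if each $\tau'$ and $\tau''$ is the tile chosen at the respective neighbor. So a balanced list of length $k$ exists exactly if there is a tiling. By Theorem 5, this is the case exactly if the value $kU$ can be reached in $k$ stages. ∎

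### 6.4. A fixed number of stages

*Proof of Theorem 14(b).* Membership in $\exists\mathbb R$ is immediate, with the flows and potentials as variables. For hardness we use the $\exists\mathbb R$-complete problem ETR-INV [1, Theorem 7]. It asks whether equations of the forms $x=1$, $x+y=z$, and $xy=1$ have a common solution with all variables in $[\frac12,2]$. We build a specification whose graph $H$ has no edges.

*Constant nodes.* Let $\sigma_1,\dots,\sigma_n$ be distinct reals and $\lambda_1,\dots,\lambda_n$ nonzero reals, where $1\le n\le2k+1$. We claim that the function $p\mapsto\sum_j\lambda_jf(\sigma_j-p)$ has fewer than $16^k$ zeros.

Consider one of the $n+1$ open intervals into which the $\sigma_j$ divide $\mathbb R$. On it, the functions $\sqrt{|\sigma_j-p|}$ are analytic. They are also linearly independent, because their Wronskian is a nonzero multiple of the Vandermonde determinant of the numbers $1/(p-\sigma_j)$. The product of $\sum_j\pm\lambda_j\sqrt{|\sigma_j-p|}$ over all choices of signs is therefore a nonzero polynomial in $p$, of degree at most $2^{n-1}$. In total there are at most $n+(n+1)2^{n-1}<16^k$ zeros, as claimed.

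For a node $w$, add a node $w'$ and the equations
$$k\,R(w',p)=R(w,p)+(k-1)f(-p)\qquad(p=1,\dots,16^k).$$
By the claim, they hold if and only if every real $\sigma$ satisfies
$$\#\{i:\pi^i_{w'}=\sigma\}=\tfrac1k\,\#\{i:\pi^i_w=\sigma\}+(k-1)\,[\sigma=0].$$
Integrality forces $\pi_w$ to be the same in all stages. Conversely, any constant value $\sigma$ is possible, with $\pi_{w'}=(\sigma,0,\dots,0)$. We call $w$ a *constant node*.

*Variables.* Represent each variable by $x=R(w_x,0)$ for a constant node $w_x$. The equations $x=1$ and $x+y=z$ can then be imposed directly.

*Ranges.* For each of $E=x-\frac12$ and $E=2-x$, take a new constant node $w$ and impose
$$E=4\bigl(\sqrt2-R(w,-1)+R(w,0)\bigr).$$
By Observation 11, the right-hand side is nonnegative. As $\pi_w$ runs through $[-\frac12,0]$, it takes every value in $[0,\frac32]$. So these equations express $x\in[\frac12,2]$.

*Inversion.* For an equation $xy=1$, take a new constant node $w$ and impose
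$$R(w,-16)=4x+y,\qquad R(w,0)=4x-y .$$
Both right-hand sides are nonnegative. The equations thus state that $\pi_w+16=(4x+y)^2$ and $\pi_w=(4x-y)^2$, which is solvable if and only if $xy=1$.

Hence the specification has a $k$-stage solution if and only if the ETR-INV instance is solvable. In that case it has one with entries in $[-B,B]$ for $B=16^k$. By Proposition 7, this is equivalent to $q_k=U$. For fixed $k$, all numerators and denominators in the resulting instance are polynomially bounded, which gives strong NP-hardness. ∎

For classical flows over time, a maximum $s$-$t$-flow can be obtained from a single static flow computation, even when the time horizon is given in binary [7]. By Theorem 14(a), no efficient method of this kind exists for multi-stage gas flows.

**Remark 15.** Our results concern exact optimality in the idealized model of [8], and they depend on all stages having the same length. If arbitrary real durations are allowed, Lemma 2 and Carathéodory's theorem show that $|V|$ stages always attain the capacity. By Lemma 2, near-optimal periods also exist in every network. The precise complexity of the problem in Theorem 13, between EXPTIME-hardness and decidability, remains open.
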